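\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[explicit]{titlesec}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\def\ci{\perp\!\!\!\perp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\newcommand{\Pn}{\mathbb{P}_n}

\titleformat{\section}
  {\normalfont\Large\bfseries\centering}{\thesection.}{1em}{\MakeUppercase{#1}}

\begin{document}

\title{\bf A Short Proof of Validity for Tests of Treatment Effect with Mismeasured Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Adjusting for a noisy measurement of a confounder can make an ineffective treatment appear effective. Miles, Schwartz, and Tchetgen Tchetgen constructed three classes of tests that avoid this problem, one of them doubly robust, and obtained a chi-squared null limit for each. Their argument combines a moment calculation for each class with the large-sample theory of the generalized method of moments. We give one self-contained proof for all three classes. A covariance identity replaces the moment calculations, and a triangle inequality replaces the theory of the estimator: no first-order condition, rate of convergence, or limit law for the estimator is needed. Arbitrary nonlinear working models are allowed. Consistency and domination, which the original proof uses tacitly through the theory it invokes, are stated explicitly. We show that the result is false if either is omitted, and that both are automatic for linear working models.
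\end{abstract}

\noindent{\it Keywords:} Causal inference, Conditional covariance, Double robustness, Measurement error, Overidentifying restrictions

\section{Introduction}

When a confounder is recorded with error, adjustment removes only part of its influence. What remains can be mistaken for an effect of the exposure, and a conventional test may reject a true null hypothesis with probability tending to one. \citet{mst}, hereafter MST, found a remedy that needs no replicates or validation sample. If the exposure has no effect, the outcome can act as an instrument for the mismeasured confounder in a regression model for the exposure. Surplus instruments then give a test of overidentifying restrictions \citep{sargan,hansen}. The main result of MST, stated in their Theorems 1--3, is that the resulting propensity-score, outcome-regression, and doubly-robust statistics are asymptotically chi-squared. \citet{mvc} have since developed a related method for estimating effects.

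This paper proves the three theorems together in about a page. The existing proof has two layers. MST first verify that the moment functions are unbiased, expanding them term by term for each theorem. They then appeal to the limit theorem for overidentified moments. The usual proof of that theorem writes down the first-order condition for the minimizer, linearizes it, solves for the estimation error, substitutes the solution into a second expansion of the moments, and identifies an idempotent matrix \citep{hansen,nm}. We shorten the first layer and replace the second. The probabilistic tools required are the law of large numbers, the central limit theorem, and the elementary rules for limits.

Both parts of our argument have antecedents. The covariance identity is a conditional form of the usual instrumental-variable identity for errors in variables \citep{carroll}, and the idea of applying it to the outcome belongs to MST. Products of residuals and their robustness are familiar from \citet{robinson}, \citet{rr}, and \citet{sp}. The interpretation of a test statistic as a distance to a tangent space goes back at least to \citet{chernoff}. The closest argument we know is that of \citet[Theorem 3.3]{pp}, who use the triangle inequality to obtain a root-$n$ rate for the estimator and then compare the norm of the sample moments with that of their linearization. For the minimum value, these stages can be merged into a single inequality.

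Two observations drive the proof. First, given the error-free confounders, the outcome is uncorrelated with the observed exposure residual. Each moment therefore factors into two conditional means, and double robustness says that either factor may be the one that vanishes. Second, linearizing the sample moments incurs an error that is small \emph{relative to the linear term}. Such a bound can be minimized directly, without locating the minimizer.

\section{A Single Theorem for Three Classes of Test Statistics}\label{sec:main}

We keep the notation of MST. The data are $n$ independent copies of $(A,X,C,Y)$, comprising an exposure, error-prone confounders, error-free confounders, and an outcome. Here $X=X^*+\varepsilon^*$ with $X^*$ unobserved. The counterfactual outcome $Y_a$ equals $Y$ when $A=a$.

\begin{Assumption}\label{as:causal}
$Y_a\ci A\mid C,X^*$ for every $a$, and $E(\varepsilon^*\mid C,Y)=E(\varepsilon^*)$.
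\end{Assumption}

\noindent The null hypothesis H$_0$ is that $E(Y_a\mid C,X^*)$ does not depend on $a$. With the customary reading of conditioning on $A=a$, we have $E(Y\mid A=a,C,X^*)=E(Y_a\mid A=a,C,X^*)=E(Y_a\mid C,X^*)$, so H$_0$ gives
\begin{equation}\label{eq:null}
E(Y\mid A,C,X^*)=E(Y\mid C,X^*).
\end{equation}

Let $g_{A,1}$, $g_{A,2}$, and $g_Y$ be parametric working models, possibly nonlinear in both $C$ and their parameters. Each of the two semiparametric models of MST requires
\begin{equation}\label{eq:linear}
E(A\mid C,X^*)=h(C)+X^{*T}g_{A,2}(C;\bar\alpha_2)
\end{equation}
for some function $h$. Model $\mathcal M_A$ adds $h(C)=g_{A,1}(C;\bar\alpha_1)$, while $\mathcal M_Y$ adds $E(Y\mid C)=g_Y(C;\bar\gamma)$. Under $\mathcal M_A$ the classical error is centered, $E(\varepsilon^*)=0$, as it is in MST's proof. Under $\mathcal M_Y$ its mean is arbitrary. Like MST, we take the expectations in the moment calculation to exist. Finite second moments of $Y$, $A$, $X^*$, and $\varepsilon^*$ given $C$ are more than enough.

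Write $\Delta_A(\alpha)\equiv A-g_{A,1}(C;\alpha_1)-X^Tg_{A,2}(C;\alpha_2)$ and $\Delta_Y(\gamma)\equiv Y-g_Y(C;\gamma)$. Let $S(\gamma)$ be an estimating function with the dimension of $\gamma$ and with $E\{S(\bar\gamma)\}=0$ under $\mathcal M_Y$. For vector-valued functions $k$, $\ell$, and $m$, the three moment functions are
\begin{gather*}
U_{rps}(\alpha)\equiv\{\ell(C)Y+m(C)\}\Delta_A(\alpha),\\[4pt]
U_{ror}(\alpha_2,\gamma)\equiv
\begin{bmatrix}k(C)\Delta_Y(\gamma)\{A-X^Tg_{A,2}(C;\alpha_2)\}\\ S(\gamma)\end{bmatrix},\\[4pt]
U_{dr}(\alpha,\gamma)\equiv
\begin{bmatrix}k(C)\Delta_Y(\gamma)\Delta_A(\alpha)\\ \{\ell(C)Y+m(C)\}\Delta_A(\alpha)\\ S(\gamma)\end{bmatrix}.
\end{gather*}
Each has $q\ge1$ more components than parameters, and the middle block of $U_{dr}$ has the dimension of $\alpha_1$.

Let $U(\theta)$ denote any of the three. It is evaluated at the point $\theta_0$ used in MST's proofs, which we likewise take to exist in the interior of the parameter space. At $\theta_0$, correctly specified parameters have their true values. The one remaining parameter of $U_{dr}$ is defined by its own block of equations: under $\mathcal M_A$, $\gamma$ solves $E\{S(\gamma)\}=0$, and under $\mathcal M_Y$, $\alpha_1$ solves $E[\{\ell(C)Y+m(C)\}\Delta_A(\alpha_1,\bar\alpha_2)]=0$.

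\begin{Assumption}\label{as:reg}
$U(\theta)$ is continuously differentiable, $\Omega\equiv E\{U(\theta_0)U(\theta_0)^T\}$ is finite and nonsingular, and $G\equiv E\{\nabla U(\theta_0)\}$ has full column rank. Differentiation under the expectation is justified by domination, that is, $\|\nabla U(\theta)\|$ has an integrable bound on a neighborhood of $\theta_0$.
\end{Assumption}

With $\Pn$ the sample mean and $\hat U_n\equiv\Pn U$, the objective function and the test statistic are
\[
Q_n(\theta)\equiv n\hat U_n(\theta)^T\hat\Omega_n^{-1}\hat U_n(\theta),\qquad J_n\equiv\inf_\theta Q_n(\theta).
\]
We call the minimization \emph{consistent} if $Q_n(\hat\theta_n)=J_n+o_p(1)$ for some $\hat\theta_n\xrightarrow{p}\theta_0$.

\begin{Theorem}[MST, Theorems 1--3]\label{thm:main}
Let $U$ be $U_{rps}$ under $\mathcal M_A$, $U_{ror}$ under $\mathcal M_Y$, or $U_{dr}$ under $\mathcal M_A\cup\mathcal M_Y$, and let $\hat\Omega_n\xrightarrow{p}\Omega$. Suppose H$_0$ and Assumptions \ref{as:causal} and \ref{as:reg} hold. If the minimization is consistent, then $J_n\xrightarrow{d}\chi^2_q$.
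\end{Theorem}

The proof is the first item in the Appendix and uses nothing from the sections in between. Geometrically, $\sqrt{J_n}$ is the distance from the origin to the surface traced out by the standardized sample moments. Near $\theta_0$ this surface stays in a narrow cone around a plane of codimension $q$ through an approximately standard normal point. The squared distance to that plane is approximately $\chi^2_q$.

\section{The Role of Consistency and Domination}\label{sec:reg}

The printed statements in MST do not mention consistency, and they ask only for $\nabla E(U)=E(\nabla U)$, without saying how the interchange is justified. Consistency and a condition equivalent to local domination are, however, hypotheses of the limit theorem of \citet{hansen} on which their proofs rest. We now show that they are not a price paid for the shorter proof.

\begin{Theorem}\label{thm:cond}
Take the hypotheses of Theorem \ref{thm:main} other than consistency.
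\begin{enumerate}
\item[(a)] If $J_n\xrightarrow{d}\chi^2_q$, then the minimization is consistent.
\item[(b)] In any case, $\limsup_n\Pr(J_n>c)\le\Pr(\chi^2_q>c)$ for every $c$.
\item[(c)] Suppose the working models are linear in unrestricted parameters, $S$ is affine with $E(\nabla S)$ nonsingular, and $E\{\nabla U(\theta)\}$ exists for each $\theta$. Then domination and consistency both hold without being assumed.
\end{enumerate}
\end{Theorem}

By (a), consistency excludes no case in which the conclusion is true. By (b), it is not needed to control the type I error rate. Part (c) covers the working models in MST's simulation study.

For nonlinear models neither condition can be omitted. The Appendix gives two examples that meet every printed hypothesis of MST's Theorem 3, with both working models correct. In the first, domination holds, but the population moments have a second zero and the test is strictly conservative. In the second, the population moments are linear and one-to-one, but domination fails and $J_n\xrightarrow{p}0$ along a subsequence. Thus the printed statement is false if read without such conditions, and Theorem \ref{thm:main} is the statement that the original argument supports.

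\section{Extension to Discrete Exposures}\label{sec:ext}

The same factorization gives MST's Theorem 4 and their two further results for counts. As they do, suppose now that $\varepsilon^*$ is independent of $(X^*,C,A,Y)$. Replace \eqref{eq:linear} by the requirement that $h(C)+\bar\alpha_2^TX^*$ equal $\logit E(A\mid C,X^*)$ for binary $A$, or $\log E(A\mid C,X^*)$ for a count. The working model $g\equiv g_{A,1}(C;\alpha_1)$ for $h$ is to contain a free intercept. Put $\mu(s)\equiv E\{\exp(s^T\varepsilon^*)\}$, assumed finite where it is used, and consider the following residuals.
\begin{center}
\begin{tabular}{llll}
\hline
 & Exposure & Residual $\Delta_A(\alpha)$ & Intercept shift\\
\hline
(i) & binary & $\exp(-\alpha_2^TXA)(A-\expit g)$ & $\log\mu(-\bar\alpha_2)$\\
(ii) & count & $A-\exp(g+\alpha_2^TX)$ & $-\log\mu(\bar\alpha_2)$\\
(iii) & count & $A\exp(-\alpha_2^TX)-\exp(g)$ & $\log\mu(-\bar\alpha_2)$\\
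\hline
\end{tabular}
\end{center}
Under $\mathcal M_A$, the intercept in $\theta_0$ is now the true intercept plus the listed shift.

\begin{Theorem}\label{thm:ext}
In this setting, Theorem \ref{thm:main} holds for $U_{rps}$ with any of the three residuals, for $U_{dr}$ with residual (iii), and for $U_{ror}$ with a count exposure and $A\exp(-\alpha_2^TX)$ in place of $A-X^Tg_{A,2}(C;\alpha_2)$.
\end{Theorem}

\section{Discussion}

The proof shows where each substantive assumption enters. The null hypothesis, linearity in $X^*$, and mean independence of the error each supply one equality in \eqref{eq:cov} below. The remaining model restrictions only decide which factor in \eqref{eq:factor} is zero. The passage from unbiased moments to the chi-squared limit then rests on the single bound \eqref{eq:sandwich}.

Our concern has been the null distribution. Because the argument bypasses the estimator, it says nothing about effect estimation or the efficient choice of $\ell$ and $m$, which MST treat separately. It also requires the rank condition, as theirs does, and so gives no guarantee when the outcome is a weak instrument.

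\appendix
\section*{APPENDIX}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the moments have mean zero.} Let $\beta\equiv g_{A,2}(C;\bar\alpha_2)$. By \eqref{eq:null}, $E(YA\mid C,X^*)=E(Y\mid C,X^*)E(A\mid C,X^*)$. Using this, then \eqref{eq:linear}, then mean independence of $\varepsilon^*$,
\begin{equation}\label{eq:cov}
\begin{split}
\Cov(Y,A\mid C)&=\Cov\{Y,E(A\mid C,X^*)\mid C\}\\
&=\Cov(Y,X^{*T}\beta\mid C)=\Cov(Y,X^T\beta\mid C).
\end{split}
\end{equation}
Hence any $W=u(C)Y+v(C)$ and $\Delta=A-X^T\beta-w(C)$ are uncorrelated given $C$:
\begin{equation}\label{eq:factor}
E(W\Delta\mid C)=E(W\mid C)\,E(\Delta\mid C).
\end{equation}
Every component of $U(\theta_0)$ outside $S$ is such a product $W\Delta$. Under $\mathcal M_A$ the second factor is zero. Under $\mathcal M_Y$ the first factor is zero for $W=k(C)\Delta_Y(\bar\gamma)$. Any remaining components have mean zero by the definitions of $S$ and $\theta_0$. Thus $E\{U(\theta_0)\}=0$.

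\medskip
\emph{Step 2: the minimum is a distance to a plane.} Let $B_n$ be the closed ball about $\theta_0$ of radius $\delta_n$, where $\delta_n\to0$ and $\sqrt n\,\delta_n\to\infty$. If $\delta_n$ decreases slowly enough, then $\Pr(\hat\theta_n\in B_n)\to1$, and so $J_n=\min_{B_n}Q_n+o_p(1)$. It suffices to show that $\min_{B_n}Q_n\xrightarrow{d}\chi^2_q$.

Replacing $\hat\Omega_n$ by $\Omega$ multiplies $Q_n$ by $1+o_p(1)$, uniformly in $\theta$. After also replacing $U$ by $\Omega^{-1/2}U$, we may suppose that $\hat\Omega_n=\Omega=I$. Define
\[
F_n(\theta)\equiv\sqrt n\,\hat U_n(\theta),\qquad Z_n\equiv F_n(\theta_0),\qquad L_n(\theta)\equiv Z_n+\sqrt n\,G(\theta-\theta_0).
\]
Then $Q_n=\|F_n\|^2$, and $Z_n\xrightarrow{d}N(0,I)$ by Step 1 and the central limit theorem. Moreover,
\begin{equation}\label{eq:deriv}
\sup_{B_n}\|\nabla\hat U_n-G\|\le\|\nabla\hat U_n(\theta_0)-G\|+\Pn\sup_{B_n}\|\nabla U-\nabla U(\theta_0)\|\xrightarrow{p}0,
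\end{equation}
since the first term obeys the law of large numbers and the mean of the second tends to zero by dominated convergence. Let $\eta_n=o_p(1)$ be the left side of \eqref{eq:deriv} divided by the least singular value of $G$. On $B_n$, the mean value inequality gives $\|F_n-L_n\|\le\eta_n\|L_n-Z_n\|$, so by the triangle inequality
\begin{equation}\label{eq:sandwich}
(1-\eta_n)\|L_n\|-\eta_n\|Z_n\|\;\le\;\|F_n\|\;\le\;(1+\eta_n)\|L_n\|+\eta_n\|Z_n\|.
\end{equation}
The least value of $\|L_n\|$ is $\|\Pi Z_n\|$, where $\Pi$ projects orthogonally onto the $q$-dimensional complement of the range of $G$. It is attained within $O_p(n^{-1/2})$ of $\theta_0$, hence in $B_n$ with probability tending to one. Minimizing all three members of \eqref{eq:sandwich} over $B_n$ therefore gives
\begin{equation}\label{eq:local}
\min_{B_n}Q_n=\{\|\Pi Z_n\|+o_p(1)\}^2,
\end{equation}
which converges in distribution to $\chi^2_q$.
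\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cond}]
The derivation of \eqref{eq:local} did not use consistency. With $\delta_n=n^{-1/4}$ we therefore have $J_n\le T_n\equiv\min_{B_n}Q_n\xrightarrow{d}\chi^2_q$, which proves (b). If $J_n$ has the same limit, the nonnegative variable $\arctan T_n-\arctan J_n$ has mean tending to zero. Both sequences are tight, so $T_n-J_n=o_p(1)$. Taking $\hat\theta_n$ to be a minimizer over $B_n$ proves (a).

In (c), $\nabla U$ is affine in $\theta$. Its norm on a cube is at most the sum of its norms at the vertices, which gives domination. Choose $\hat\theta_n=(\hat\alpha,\hat\gamma)$ with $Q_n(\hat\theta_n)\le J_n+1/n$. Since $J_n\le Q_n(\theta_0)=O_p(1)$, we have $\hat U_n(\hat\theta_n)\xrightarrow{p}0$. The block $\Pn S$ is affine with a nonsingular limiting slope, so $\hat\gamma\xrightarrow{p}\gamma_0$. As $U$ is affine in $\alpha$,
\[
\hat U_n(\hat\theta_n)=\hat U_n(\alpha_0,\hat\gamma)+\nabla_\alpha\hat U_n(\alpha_0,\hat\gamma)(\hat\alpha-\alpha_0).
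\]
By \eqref{eq:deriv}, the first term on the right tends to zero and the matrix tends to the $\alpha$-columns of $G$, which are linearly independent. Hence $\hat\alpha\xrightarrow{p}\alpha_0$. For $U_{rps}$ omit $\gamma$, and for $U_{ror}$ read $\alpha_2$ for $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ext}]
Only Step 1 changes. Independence of the error and \eqref{eq:null} give $E(Y\mid A,C,X^*,\varepsilon^*)=E(Y\mid C,X^*)$. For $W$ as before and $\Delta$ a function of $(A,X,C)$, it follows that
\[
E(W\Delta\mid C,X^*)=E(W\mid C,X^*)\,E(\Delta\mid C,X^*).
\]
At $\alpha_2=\bar\alpha_2$, the last factor for residuals (i), (ii), and (iii) is, respectively,
\[
\frac{\Pr(A=0\mid C,X^*)}{1+e^g}\{e^h\mu(-\bar\alpha_2)-e^g\},\qquad
e^{\bar\alpha_2^TX^*}\{e^h-e^g\mu(\bar\alpha_2)\},\qquad
e^h\mu(-\bar\alpha_2)-e^g.
\]
Under $\mathcal M_A$ each vanishes at the shifted intercept. The third depends on $C$ alone, with or without the term $e^g$. Averaging over $X^*$ then gives \eqref{eq:factor}, and the argument under $\mathcal M_Y$ is unchanged.
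\end{proof}

\begin{proof}[The examples of Section \ref{sec:reg}]
Let $K\sim N(0,I_2)$, let $X^*$ and $\xi$ be standard normal, and let $V$ be symmetric on the integers with every integer having positive probability. Take these four to be independent, and set
\[
C=(K,V),\qquad Y_a=Y=X=X^*,\qquad A=X^*+\xi,\qquad \rho=\Pr(V=0).
\]
Write $t$ for the scalar $\alpha_2$. For smooth plane curves $\varphi_v$ to be chosen, use $U_{dr}$ with
\begin{gather*}
g_{A,1}=\alpha_1,\qquad g_{A,2}=1+K^T\varphi_V(t),\qquad g_Y=\gamma,\qquad S=Y-\gamma,\\
k=K,\qquad \ell=0,\qquad m=1(V=0).
\end{gather*}
Then $q=1$, $\Delta_A=\xi-\alpha_1-YK^T\varphi_V(t)$, and $E\{U(\theta)\}=-(E\{\varphi_V(t)\},\rho\alpha_1,\gamma)$. If every $\varphi_v$ vanishes at $t_0$, both working models are correct at $\theta_0=(0,t_0,0)$, and $\Omega=\mathrm{diag}(1,1,\rho,1)$. We take $\hat\Omega_n=\Omega$.

\medskip
\emph{Failure without consistency.} Let $\varphi_v(t)=(t^2-1)(1,t)^T+\sign(v)(t-1,0)^T$. The true value $t_0=1$ is unique and Assumption \ref{as:reg} holds, but $E(U)$ also vanishes at $(0,-1,0)$. The derivation of \eqref{eq:local} uses only tightness of $Z_n$, so it applies at both zeros. The normal directions there are $(1,-1,0,0)$ and $(1,1,0,0)$, and the corresponding projections of $U$ are
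\[
(K_1-K_2)Y\xi/\sqrt2\qquad\text{and}\qquad(K_1+K_2)Y\{\xi+2\sign(V)YK_1\}/\sqrt2.
\]
These are uncorrelated. The two local minima thus converge jointly to $N_1^2$ and $N_2^2$, where $N_1$ and $N_2$ are independent centered normal variables and $N_1$ is standard. For $c>0$,
\[
\limsup_n\Pr(J_n>c)\le\Pr(N_1^2>c)\Pr(N_2^2>c)<\Pr(\chi^2_1>c).
\]

\emph{Failure without domination.} Choose $n_1<n_2<\cdots$ so that, with probability at least $1-1/j$, a sample of size $n_j$ has two or more observations with $|V|=j$. Let $\varphi_v(t)=(t,0)^T+\sign(v)\lambda_{|v|}(t)$, where $\lambda_0=0$ and $\lambda_j$ is smooth with compact support in $I_j\equiv(1/n_{j+1},1/n_j)$. Then $t_0=0$ and $U$ is smooth. Each $t$ lies in at most one $I_j$, and by symmetry $\lambda_j$ contributes nothing to $E(U)$ or $E(\nabla U)$. So $E\{U(\theta)\}=-(t,0,\rho\alpha_1,\gamma)$, and $E(\nabla U)=\nabla E(U)$ has full rank everywhere.

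For $n=n_j$, take $\gamma=\Pn Y$ and let $\alpha_1$ be the average of $\xi$ over the observations with $V=0$ (zero if there are none). Uniformly in $t\in I_j$,
\[
\hat U_n(\theta)=(b_j-D_j\lambda_j(t),0,0)+O_p(1/n_j),
\]
where
\[
b_j=\Pn\{K(Y-\gamma)(\xi-\alpha_1)\},\qquad D_j=\Pn\{1(|V|=j)\sign(V)(Y-\gamma)YKK^T\}.
\]
Neither these quantities nor the remainder involve the curves $\lambda_j$. If two or more observations have $|V|=j$, then $D_j$ is almost surely invertible, because its determinant is a nonzero polynomial in their values of $K$. Now choose $\lambda_j$ to pass through every point of a finite grid. If the grid is wide and fine enough, $\inf_{t\in I_j}\|b_j-D_j\lambda_j(t)\|\le1/n_j$ with probability at least $1-2/j$. Consequently $J_{n_j}\xrightarrow{p}0$.
\end{proof}

\end{document}
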